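# Convexity of the M/G/s waiting time in the arrival rate when two servers are spare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a first-come first-served M/G/$s$ queue with $s\ge2$ servers and any positive service time of finite variance. We prove that the expected waiting time is convex in the arrival rate as long as the offered load is at most $s-2$, and convex in the logarithm of the arrival rate at every stable load. Both facts follow from second-order differential inequalities that involve the service distribution only through its mean. Convexity at loads between $s-2$ and $s$ is left open, but for $s\ge3$ the expected waiting time is everywhere within a factor $s/(s-2)$ of a convex function. When the load cannot exceed $s-2$, we obtain tight bounds for a random arrival rate, attained by two- and three-point distributions that do not depend on the service distribution. We apply these bounds to a rational queueing model.

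**Keywords:** M/G/$s$ queue, convexity, random arrival rate, tight bounds, rational queueing

## 1 Introduction

When the arrival rate of a queue is a random variable $\Lambda$, the relevant measure of delay is $\mathbb E[W(\Lambda)]$, where $W(\lambda)$ is the expected waiting time at the fixed rate $\lambda$. What can be said about it from partial information depends on the shape of $W$. Van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden [19] derive tight bounds for the M/M/$s$ and M/G/1 queues by differentiating the Erlang-C and Pollaczek–Khinchine formulas. They ask which other systems admit such bounds.

The natural next system is the M/G/$s$ queue, for which there is no general formula. Here even the most basic question has, to our knowledge, been unanswered: is $W$ convex, so that uncertainty about demand always increases the expected wait? The usual sample-path argument is unavailable, since the multi-server recursion contains minima as well as maxima. Indeed, convexity can fail for two servers with renewal input [7, 21].

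Our main contribution is the following. Let $s\ge2$, let the service time be positive with mean $1/\mu$ and finite variance, and let $a=\lambda/\mu$ be the offered load. We prove that, in the sense of distributions on $(0,s\mu)$,
$$
\lambda^2W''\ \ge\ (s-2-a)\,\lambda W'+sW
\qquad\text{and}\qquad
\lambda W''+W'\ \ge\ 0 .
$$
The first inequality makes $W$ convex for $a\le s-2$. This includes square-root staffing, $a=s-\beta\sqrt s$, whenever $\beta\ge2/\sqrt s$. The second makes $W$ convex in $\log\lambda$ at all stable loads. We do not prove convexity in $\lambda$ for $s-2<a<s$. In particular, for $s=2$ we obtain convexity only on the logarithmic scale.

The passage from queue length to waiting time, which [19] notes is not automatic, is the central difficulty. Put $D=\lambda^2W'$. The expected queue length $\lambda W$ is convex exactly when $D$ is nondecreasing, whereas $W$ is convex exactly when $D/\lambda^2$ is nondecreasing. We therefore need a rate of growth for $D$, and monotonicity is not enough. We write $D$ as the expectation of a count that increases when customers are added and vanishes unless all $s$ servers are busy. Whenever the count is positive there are $s$ customers in service, against $a$ on average. We show that this surplus forces $D$ to grow with elasticity at least $s-a$.

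Section 1.1 discusses earlier work. Section 2 proves the main result. Section 3 derives tight bounds, and Section 4 applies them to rational queueing. Section 5 concludes.

### 1.1 Related literature

*Convexity in queues.* Grassmann [6] and Lee and Cohen [13] proved convexity of the M/M/$s$ queue length in the load. Randhawa [15] proved that its derivative is convex, and [19] did the same for the waiting time. Weber [21] established convexity in the service rate for one server and gave a counterexample for two. Harel [7] treated constant service times, including convexity of the mean number in the M/D/$s$ queue. For general service times and several servers, the closest results we know are convexity in the number of servers, due to Weber [20], and starshapedness in the mean service time, due to Shanthikumar and Wu [17]. Neither gives convexity of $W$ in $\lambda$.

*Sensitivity analysis.* Differentiating in a Poisson rate by inserting a customer goes back to Reiman and Simon [16]; see also [2]. Following a small delay along the busy period of one server is the basic device of infinitesimal perturbation analysis, developed for several servers by Fu and Hu [5]. Our formula for $W'$ combines these two ideas. Hong [9] uses a different leave-one-server-out construction to bound the mean queue length.

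*Random arrival rates and rational queueing.* Poisson mixtures are a standard model of uncertain demand [10]. The three-point bound for convex functions that we use is due to Ben-Tal and Hochman [3], and was applied to the GI/G/1 queue in [18]. Strategic customers facing a random arrival rate are studied in [4, 8, 19].

## 2 Convexity of the expected waiting time

Section 2.1 fixes the model and Section 2.2 expresses $W'$ as an expected count. Section 2.3 bounds the growth of that count, and Section 2.4 states the main theorem.

### 2.1 The model

Customers arrive in a Poisson process of rate $\lambda$ and are served first-come first-served (FCFS) by $s\ge2$ identical servers. Service times are i.i.d. copies of $S>0$, with law $G$, mean $1/\mu$ and $\mathbb E[S^2]<\infty$. For $\lambda<s\mu$, let $W(\lambda)$ be the stationary expected time in queue. It is finite [11]. Adding the service time, as in [19], changes no convexity statement. We put $W(0)=0$, which is the limit at zero by comparison with a single server.

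**Until Section 2.4 we assume that $S\le b$ for a constant $b$.**

The state is $\xi(t)=(r(t),Q(t))$. Here $r(t)\in[0,b]^s$ lists the residual service times, with $0$ for an idle server, and $Q(t)$ is the number of waiting customers. We write $\xi^+$ for the random state obtained from $\xi$ by one arrival with an independent service time. Let $V(t)$ be the wait of a customer arriving at time $t$. It depends only on earlier arrivals, and $\mathbb E[V(0)]=W(\lambda)$ in stationarity.

The *observed history* consists of the arrival times so far and the service times of the customers who have started service. Given this history, the waiting customers have i.i.d. service times with law $G$. Hence $\xi$ is a Markov process, and its law is the same under every order of service that is based on the observed history. This remains true if the history includes labels that are independent of the service times.

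We use three standard facts.

**(F1)** In a $k$-server FCFS queue, a customer starts at the maximum of its arrival time and the $k$-th largest departure time of its predecessors. Thus start and departure times cannot decrease when customers are inserted, service times are increased, or arrivals are postponed without changing their order. Inserting a customer with service time $x$ delays nobody by more than $x$.

**(F2)** Starting from $(r,q)$, the time until the system is empty and the number of arrivals until then have means at most $C(1+q)$, uniformly for $\lambda\le\lambda_1<s\mu$. The law of $\xi(t)$ converges in total variation, and the stationary $Q$ has finite moments of all orders. These are the usual consequences of a drift condition (see [1] for background). The workloads assigned to two servers differ by at most $b$, so the total work has bounded jumps and drift $a-s<0$ above level $sb$.

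**(F3)** A Poisson process $\eta$ with intensity $\lambda\nu$ satisfies the Mecke equation
$$
\mathbb E\sum_{p\in\eta}f(p,\eta)=\lambda\int\mathbb E[f(p,\eta+\delta_p)]\,\nu(\mathrm dp),\qquad f\ge0 .
$$
If $\nu$ is finite and $f$ grows at most linearly in the number of points, then $\frac{\mathrm d}{\mathrm d\lambda}\mathbb E[f(\eta)]=\int\mathbb E[f(\eta+\delta_p)-f(\eta)]\,\nu(\mathrm dp)$; see [12]. Our points are pairs (arrival time, service time), with $\nu=\mathrm dt\,G(\mathrm dx)$.

### 2.2 The derivative as an expected count

Consider a queue with $s-1$ servers, started in state $(z,q)$ and fed by arrivals at rate $\lambda$. A *visitor* comes at times $t,\ t+S_1,\ t+S_1+S_2,\dots$, where the $S_n$ are independent with law $G$. At each visit she removes one waiting customer. At the first visit that finds nobody waiting, she leaves for good. She is in effect an $s$-th server who becomes available at time $t$ and is followed until she first falls idle.

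Let $\psi_t(z,q)$ be the expected number of customers she removes, and put $\varphi=\psi_0$. These quantities do not depend on which waiting customer she picks, provided that her choice is based on the observed history. By definition,
$$
\varphi(z,0)=0,\qquad \varphi(z,q)=1+\int\psi_x(z,q-1)\,G(\mathrm dx)\quad(q\ge1).\tag{1}
$$
For a state of the $s$-server queue, define
$$
\Phi(r,q)=\sum_{i=1}^s\varphi(r_{-i},q),
$$
where $r_{-i}$ omits coordinate $i$. Then $\Phi(r,0)=0$, and $\Phi(r,q)\le C(1+q)$ by (F2). We write $\Phi_\lambda$ when the dependence on $\lambda$ matters.

The next lemma says that additional customers increase these counts. Its proof is in the Appendix.

**Lemma 1 (Comparison).**

(i) *The function $\psi_t$ is nondecreasing in $\lambda$, and $\mathbb E[\psi_t(\zeta^+)]\ge\psi_t(\zeta)$ for every state $\zeta$.*

(ii) *Let two $s$-server FCFS queues be in states $\xi$ and $\xi'$ at a common observation time. Suppose that the second receives all customers of the first, in the same order and with the same service times, and possibly some extra customers. Arrivals may be postponed in the second queue, but not beyond the observation time. Suppose that in each queue, given its observed history (including who is extra), the waiting customers have i.i.d. service times with law $G$. Then $\mathbb E[\Phi(\xi)]\le\mathbb E[\Phi(\xi')]$.*

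For the stationary queue with arrival rate $\lambda$, define
$$
D(\lambda)=\mathbb E[\Phi_\lambda(\xi(0))].
$$

**Lemma 2 (Derivative formula).** *The function $W$ is locally absolutely continuous, and $\lambda^2W'(\lambda)=D(\lambda)$ for almost every $\lambda$.*

*Proof.* A superscript $+t$ indicates that a customer with an independent service time has been added at time $t$. Apply the derivative formula in (F3) to the queue started empty at time $-h$. The increment $V^{+t}(0)-V(0)$ lies in $[0,b]$, and it vanishes if the queue with the added customer empties during $(t,0)$. By (F1) and (F2), its expectation has an integrable bound in $t$, uniformly in $h$ and in $\lambda\le\lambda_1$. Letting $h\to\infty$ gives absolute continuity and
$$
W'(\lambda)=\int_{-\infty}^0\mathbb E[V^{+t}(0)-V(0)]\,\mathrm dt=\int_0^\infty\mathbb E[V^{+0}(t)-V(t)]\,\mathrm dt .
$$
By the Mecke equation, $\lambda W'$ is therefore the expected total delay that a customer added at time $0$ imposes on later customers.

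Give the added customer service time $y$. Let $N(y)$ be the number of later customers that its server handles before first falling idle. By (F1), the wait of each later customer is continuous and piecewise linear in $y$, and at $y=0$ it equals the original wait. Except at finitely many $y$, its slope is $1$ if that customer is counted by $N(y)$, and $0$ otherwise. Hence
$$
\lambda W'(\lambda)=\mathbb E\int_0^S N(y)\,\mathrm dy.\tag{2}
$$

Now take the stationary queue. For each customer $u$ in service at time $0$, let $N_u$ be the number of customers its server would handle before falling idle if the service of $u$ were terminated at time $0$. A customer who arrives at $t<0$ with service time $x$ is in service at time $0$ when $0\le -t-V(t)<x$. Apply the Mecke equation, shift that arrival to the origin, and substitute $y=-t-V(0)$. This gives
$$
\mathbb E\sum_uN_u=\lambda\,\mathbb E\int_0^S N(y)\,\mathrm dy .
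$$
If $u$ occupies server $i$, then $\mathbb E[N_u\mid\xi(0)]=\varphi(r_{-i}(0),Q(0))$. If some server is idle, all $N_u$ and $\Phi$ vanish. So the left side equals $D(\lambda)$, and (2) completes the proof. ∎

Next we bound the growth of $D$ by the effect of one more past arrival. Define
$$
J(\lambda)=\int_{-\infty}^0\mathbb E\big[\Phi_\lambda(\xi^{+t}(0))-\Phi_\lambda(\xi(0))\big]\,\mathrm dt .
$$
The integrand is nonnegative by Lemma 1(ii).

**Lemma 3.** *The function $D$ is nondecreasing, and $D'\ge J$ wherever $D$ is differentiable.*

*Proof.* Lemma 1(i) gives $\Phi_{\lambda+\varepsilon}\ge\Phi_\lambda$. Construct the input of rate $\lambda+\varepsilon$ by adding an independent stream of rate $\varepsilon$. By Lemma 1(ii), the expectation of $\Phi_\lambda$ does not increase if we retain only the added customers who arrive in $[-h,0]$. Given the number of these, their expected effect is again nonnegative. Keeping only the event that there is exactly one,
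$$
D(\lambda+\varepsilon)-D(\lambda)\ \ge\ \varepsilon e^{-\varepsilon h}\int_{-h}^0\mathbb E\big[\Phi_\lambda(\xi^{+t}(0))-\Phi_\lambda(\xi(0))\big]\,\mathrm dt\ \ge0 .
$$
Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and then let $h\to\infty$. ∎

### 2.3 Two bounds on the growth of the derivative

Fix $\lambda$ and write $u_t(\xi)=\mathbb E_\xi[\Phi(\xi(t))]$ for the $s$-server queue started in $\xi$. Let
$$
\bar u(\xi)=\int u_x(\xi)\,G(\mathrm dx).
$$
Removing one waiting customer and then running the queue for one service time lowers $\Phi$ by at least $s$ on average.

**Lemma 4.** *For every state $(r,q)$ with $q\ge1$, we have $\bar u(r,q-1)\le\Phi(r,q)-s$.*

*Proof.* Start the $s$-server queue in $(r,q-1)$, and fix a server $j$ and a time $x$. The process $\zeta(y)=(r_{-j}(y),Q(y))$ moves like the state of the $(s-1)$-server queue, except when server $j$ takes a customer, either from the waiting line or on arrival.

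Without these interventions, $\psi_{x-y}(\zeta(y))$, $0\le y\le x$, would be a martingale. Each intervention leaves the process in some state $\zeta$ where the $(s-1)$-server queue would have been in $\zeta^+$. By Lemma 1(i), this cannot increase the conditional expectation. There are finitely many interventions, and the process is bounded by a linear function of the number of arrivals. It is therefore a supermartingale, and
$$
\mathbb E_{(r,q-1)}\big[\varphi(r_{-j}(x),Q(x))\big]\le\psi_x(r_{-j},q-1).
$$
Integrate against $G(\mathrm dx)$. By (1), the right side becomes $\varphi(r_{-j},q)-1$. Summing over $j$ proves the claim. ∎

The following estimate is the core of the paper.

**Proposition 5 (Growth from spare capacity).** *We have $\lambda J\ge(s-a)D+s\lambda W$.*

*Proof.* Write $\Phi=\Phi(\xi(0))$, $r=r(0)$ and $Q=Q(0)$. Let $\Phi^{t,x}$ be the value of $\Phi$ after adding a customer at time $t<0$ with service time $x$. That customer is still present at time $0$ exactly on the event
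$$
B_{t,x}=\{t+V(t)+x>0\}.
$$
The complement of $B_{t,x}$ is determined by the observed history of either queue, and on it the added customer is not waiting. Lemma 1(ii) thus applies conditionally on the complement, and its contribution to $J$ is nonnegative. Consequently $\lambda J\ge I_1-I_2$, where
$$
I_1=\lambda\int_{-\infty}^0\!\int\mathbb E[\Phi^{t,x}\mathbf 1_{B_{t,x}}]\,G(\mathrm dx)\,\mathrm dt,\qquad
I_2=\lambda\int_{-\infty}^0\!\int\mathbb E[\Phi\,\mathbf 1_{B_{t,x}}]\,G(\mathrm dx)\,\mathrm dt .
$$

By the Mecke equation, $I_1$ is the expectation of $\Phi$ times the number of customers present at time $0$. When $\Phi>0$, that number is $s+Q$. Hence
$$
I_1=sD+\mathbb E[Q\Phi],\tag{3}
$$
which is finite by (F2).

To evaluate $I_2$, let $\Theta(y)$ be the Lebesgue measure of $\{t<y:\ t+V(t)>y\}$. Then
$$
\int_{-\infty}^0\mathbf 1_{B_{t,x}}\,\mathrm dt=x+\Theta(-x).
$$
The condition $t+V(t)>y$ says that at time $y$ all servers are occupied by customers who arrived before $t$. So $\Theta(y)$ is determined by the observed history at time $y$. Stationarity and the Markov property now give
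$$
I_2=aD+\lambda\int\mathbb E\big[\Theta(0)\,\Phi(\xi(x))\big]\,G(\mathrm dx)=aD+\lambda\,\mathbb E[\Theta(0)\,\bar u(r,Q)].
$$
A customer added at a time $t<0$ with $t+V(t)>0$ leaves $r$ unchanged and increases $Q$ by one. The Mecke equation, applied to the sum over the waiting customers, therefore yields
$$
\lambda\,\mathbb E[\Theta(0)\,\bar u(r,Q)]=\mathbb E[Q\,\bar u(r,Q-1)],
$$
where the product on the right is zero if $Q=0$. By Lemma 4,
$$
I_2\le aD+\mathbb E[Q\Phi]-s\,\mathbb E[Q].\tag{4}
$$
The terms $\mathbb E[Q\Phi]$ in (3) and (4) cancel, and $\mathbb E[Q]=\lambda W$ by Little's law. ∎

Proposition 5 weakens as the load approaches $s$. The next bound does not depend on the load.

**Proposition 6 (Growth at every load).** *We have $\lambda J\ge D$.*

*Proof.* Put $\Delta u_t(\xi)=\mathbb E[u_t(\xi^+)]-u_t(\xi)$, which is nonnegative by Lemma 1(ii), and let
$$
K(\xi)=\int_0^\infty\Delta u_t(\xi)\,\mathrm dt .
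$$
By stationarity, $J=\mathbb E[K(\xi(0))]$. We show that $\lambda K(\xi)\ge D$ for every state $\xi$.

First let $\xi=(r,0)$. Compare the queue with a second one that is frozen during $[0,\varepsilon]$: the initial customers and all arrivals in that interval are released at time $\varepsilon$. The second queue then starts from $\xi$ with a Poisson$(\lambda\varepsilon)$ number of added customers. Apply Lemma 1(ii) at time $t+\varepsilon$. Since $\Phi$ grows at most linearly,
$$
u_{t+\varepsilon}(\xi)\le u_t(\xi)+\lambda\varepsilon\,\Delta u_t(\xi)+O(\varepsilon^2),
$$
uniformly for $t\in[0,h]$. Integration over $[0,h]$ gives
$$
\int_h^{h+\varepsilon}u_t(\xi)\,\mathrm dt-\int_0^\varepsilon u_t(\xi)\,\mathrm dt\le\lambda\varepsilon K(\xi)+O(\varepsilon^2).
$$
Because $\Phi$ vanishes until a customer arrives, $u_t(\xi)=O(t)$ as $t\downarrow0$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we find
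$$
\lambda K(\xi)\ge\inf_{t\ge h}u_t(\xi).
$$
Convergence in total variation gives $\liminf_{t\to\infty}u_t(\xi)\ge D$. Letting $h\to\infty$ settles this case.

Now let $\xi=(r,q)$ with $q\ge1$, and let $\tau<\infty$ be the first time that $Q=0$. In the queue started from $\xi^+$, serve the added customer only when nobody else is waiting. This does not change the law of the state. Before $\tau$ that queue is in state $(r(t),Q(t)+1)$, where $\Phi$ is at least $\Phi(r(t),Q(t))$ by Lemma 1(i). At time $\tau$ it is in state $\xi(\tau)^+$. The strong Markov property gives
$$
K(\xi)\ge\mathbb E_\xi[K(\xi(\tau))]\ge D/\lambda .\qquad∎
$$

### 2.4 The main result

We now drop the assumption that $S$ is bounded.

**Theorem 7 (Convexity in the arrival rate).** *Consider an FCFS M/G/$s$ queue with $s\ge2$ and positive service times with mean $1/\mu$ and finite variance. Put $a=\lambda/\mu$. Then $W$ is nondecreasing and locally Lipschitz on $(0,s\mu)$, and in the sense of distributions*
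$$
\lambda^2W''\ge(s-2-a)\,\lambda W'+sW,\tag{5}
$$
$$
\lambda W''+W'\ge0.\tag{6}
$$
*Consequently:*

(i) *$W$ is convex on $[0,(s-2)\mu]$.*

(ii) *$W$ is a convex function of $\log\lambda$ on $(0,s\mu)$.*

(iii) *If $s\ge3$, there is a convex function $\widehat W$ on $[0,s\mu)$ with $W\le\widehat W\le\frac{s}{s-2}W$.*

*Proof.* Suppose first that $S$ is bounded. The distributional derivative of a nondecreasing function dominates its almost-everywhere derivative. Lemma 3 and Propositions 5 and 6 therefore give
$$
\lambda D'\ge(s-a)D+s\lambda W,\qquad\lambda D'\ge D\tag{7}
$$
as distributions. Substituting $D=\lambda^2W'$ from Lemma 2 gives (5) and (6).

For general $S$, let $W_b$ correspond to the service time $\min(S,b)$. In the queue started empty at time $-h$, the wait at time $0$ is continuous in the service times and nondecreasing in both $h$ and $b$. Interchanging the two suprema shows that $W_b\uparrow W$.

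The truncated queue has offered load at most $a$, and $W_b'\ge0$. Thus $W_b$ satisfies (5) with the untruncated $a$. Both inequalities are linear with smooth coefficients, so they pass to the limit by dominated convergence. Moreover, each $W_b$ is nondecreasing and, by (6), convex in $\log\lambda$. The same is then true of $W$. This proves (ii) and the Lipschitz property.

For $a\le s-2$ the right side of (5) is nonnegative, which proves (i).

For (iii), let $\lambda_0=(s-2)\mu$ and
$$
\widehat W(\lambda)=\int_0^\lambda W'(y)\max(1,y/\lambda_0)\,\mathrm dy .
$$
The integrand is nondecreasing by (i) and (ii), and it lies between $W'$ and $\frac s{s-2}W'$. ∎

Inequality (5) is asymptotically exact in light traffic. For the M/M/$s$ queue, $W$ is analytic at zero with leading term $c\lambda^s$, and both sides of (5) are asymptotic to $s(s-1)W$. The inequality also has an explicit equality case, which leads to a comparison with the infinite-server queue.

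**Corollary 8 (Comparison with Poisson overflow).** *Under the assumptions of Theorem 7, let $A$ be Poisson with mean $\lambda/\mu$. Then $\lambda W(\lambda)/\mathbb E[(A-s)^+]$ is nondecreasing on $(0,s\mu)$.*

*Proof.* Put $w=\mathbb E[(A-s)^+]/\lambda$ and $D_w=\lambda^2w'$. From $\mathbb E[(A-s)^+]=a\mathbb P(A\ge s)-s\mathbb P(A>s)$ we obtain $D_w=s\mathbb P(A>s)$ and
$$
\lambda D_w'=sa\,\mathbb P(A=s)=(s-a)D_w+s\lambda w .
$$
So $w$ satisfies (5) with equality. Let $\Omega=\lambda^2(W'w-Ww')$. Subtracting the two relations gives $\lambda\Omega'\ge(s-a)\Omega$, so $e^{a}\lambda^{-s}\Omega$ is nondecreasing. Since $\Omega\ge-WD_w=O(\lambda^{s+1})$ as $\lambda\downarrow0$, it follows that $\Omega\ge0$. Hence $W/w$ is nondecreasing. ∎

## 3 Tight bounds with limited market knowledge

Let the arrival rate be a random variable $\Lambda$ with support in $[\underline\lambda,\overline\lambda]\subset[0,s\mu)$ and mean $m\in(\underline\lambda,\overline\lambda)$. Two averages are of interest. The first is $\mathbb E[W(\Lambda)]$. The second is $\mathbb E[\Lambda W(\Lambda)]/m$, the wait averaged over customers, which accounts for the fact that more customers arrive in large markets [8].

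**Theorem 9 (M/G/$s$ queue with random arrival rate).** *Under the assumptions of Theorem 7, suppose that $\overline\lambda\le(s-2)\mu$.*

(i) *We have $\mathbb E[W(\Lambda)]\ge W(m)$.*

(ii) *Among all distributions with the given range and mean and with $\mathbb E|\Lambda-m|=d$, the expectation $\mathbb E[W(\Lambda)]$ is maximized by the distribution $\mathbb P^*$ on $\{\underline\lambda,m,\overline\lambda\}$ with probabilities*
$$
p_1=\frac d{2(m-\underline\lambda)},\qquad p_2=1-p_1-p_3,\qquad p_3=\frac d{2(\overline\lambda-m)} .
$$

(iii) *If $\Lambda$ has variance $\sigma^2$, then*
$$
\frac{\mathbb E[\Lambda W(\Lambda)]}m\ge W\Big(m+\frac{\sigma^2}m\Big).
$$
*For $\underline\lambda=0$ this bound is tight. It is attained by the distribution on $\{0,\ m+\sigma^2/m\}$ with mean $m$.*

*If $s\ge3$ and only $\overline\lambda<s\mu$ is assumed, the three bounds remain valid after multiplying their larger side by $s/(s-2)$.*

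*Proof.* Part (i) is Jensen's inequality.

Part (ii) follows by the argument of [3]. The convex function $W$ lies below its piecewise linear interpolant at the three points. The interpolant is a linear combination of $1$, $\lambda$ and $|\lambda-m|$, so its expectation is the same for all admissible distributions. Under $\mathbb P^*$ it coincides with $W$.

For (iii), apply Jensen's inequality to the size-biased law of $\Lambda$, whose mean is $m+\sigma^2/m$. This mean is at most $\overline\lambda$. The stated two-point distribution has variance $\sigma^2$, and its size-biased law is a point mass.

For the last assertion, apply the three arguments to $\widehat W$. ∎

The distribution in (iii) is the lower extremal distribution of [19] for a range starting at zero. There it is obtained from a convex derivative. For customer averages, Theorem 9 shows that it stays extremal for every service distribution with finite variance, provided that $\overline\lambda\le(s-2)\mu$. Validity of the bound in (iii) for all $\Lambda$ is equivalent to convexity of $W$, so convexity of the queue length would not suffice.

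## 4 Rational queueing model

Consider the unobservable queue of [4, 19], now with general service times. Customers value service at $v$, pay a price $p$, and incur a cost $c>0$ per unit of time in the system. They know the range, mean and mean absolute deviation of the market size $\Lambda$, and they evaluate their prior expected wait under the worst admissible distribution. If each joins with probability $\alpha\in[0,1]$, they are indifferent at the price
$$
p(\alpha)=v-c/\mu-c\max_{\mathbb P}\mathbb E_{\mathbb P}[W(\alpha\Lambda)].
$$
The firm chooses $\alpha$ to maximize its revenue $\alpha m\,p(\alpha)$.

**Proposition 10 (Maximin pricing).** *Under the assumptions of Theorem 7, suppose that $\overline\lambda\le(s-2)\mu$. Then $\mathbb P^*$ is a worst-case market for every $\alpha$ and every service distribution. The revenue is concave in $\alpha$, and its maximum is nonincreasing in $d$.*

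*Proof.* The function $\lambda\mapsto W(\alpha\lambda)$ is convex on $[\underline\lambda,\overline\lambda]$, so the argument for Theorem 9(ii) identifies $\mathbb P^*$. The function $\alpha\mapsto W(\alpha\lambda)$ is nonnegative, nondecreasing and convex, so $\alpha W(\alpha\lambda)$ is convex in $\alpha$. Finally, increasing $d$ moves mass from $m$ to the endpoints while preserving the mean. This cannot decrease $\mathbb E_{\mathbb P^*}[W(\alpha\Lambda)]$. ∎

Robust pricing thus reduces to a one-dimensional concave problem. Each evaluation requires three ordinary M/G/$s$ queues.

## 5 Conclusions and further research

For positive service times with finite variance, the M/G/$s$ waiting time is convex in the arrival rate when the offered load is at most $s-2$. It is convex on the logarithmic scale at every stable load.

We conjecture that convexity in $\lambda$ also holds for $s-2<a<s$. In that window, (5) gives $W''\ge0$ wherever the elasticity $\lambda W'/W$ is at most $s/(a+2-s)$. Proposition 5 discards the effect of customers who have already departed, and Lemma 3 discards the effect of future arrivals. A proof for the whole window by this method would have to recover some of these terms.

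We make no claim that $W'$ is convex for general service times. The two-point upper bound of [19] under mean-variance information is therefore not extended here. It would be useful to know for which service distributions it remains valid.

## Appendix: Proof of Lemma 1

Describe an $(s-1)$-server queue by a *list*. The list starts with the customers present at time $0$, in FCFS order, each with arrival time $0$ and its remaining service time. The future arrivals follow. A customer is waiting at time $y$ if it has arrived by $y$ and starts after $y$.

**Claim.** *Let $\mathcal L$ be a sublist of $\mathcal L'$, with the same arrival times and with service times that are no larger. Suppose that each customer in $\mathcal L'\setminus\mathcal L$ either is labelled extra or precedes every customer who ever waits in $\mathcal L$, and that no customer of $\mathcal L$ is labelled extra. Use the same visit times for both lists. In $\mathcal L$, let the visitor remove the last waiting customer. In $\mathcal L'$, let her remove the last waiting customer who is not extra, and an extra one only if there is no other. Then she removes at least as many customers from $\mathcal L'$ as from $\mathcal L$.*

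Suppose that the first $n$ visits removed the same customers from both lists. Deleting a waiting customer changes nothing that has already happened. Up to the next visit, each queue therefore evolves as the FCFS queue of its shortened list, and the shortened lists are still ordered as in the Claim.

If the next visit succeeds in $\mathcal L$, it removes the last remaining customer of $\mathcal L$ to have arrived. By (F1), this customer is also waiting in $\mathcal L'$. Every remaining customer of $\mathcal L'$ who has arrived and follows it is extra. So the same customer is removed from $\mathcal L'$. Induction on $n$ proves the Claim.

*Proof of (i).* Label as extra the added customer, or the additional Poisson stream that raises the arrival rate. The labels are independent of the service times. Both removal rules are thus based on the observed history, and the expected counts are the two values of $\psi_t$ to be compared. The Claim gives the result.

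*Proof of (ii).* Take the observation time to be $0$. If nobody waits in the first queue, then $\Phi(\xi)=0$, and we assign it count zero.

Otherwise all servers are busy in both queues. By (F1), every customer present in the first queue is present in the second, with at least as much remaining service. Every customer waiting in the first queue is waiting in the second.

Let $I$ and $I'$ be the sets of $s$ customers in service in the two queues. Choose a bijection $\pi:I\to I'$ that fixes $I\cap I'$. For $i\in I$, form $\mathcal L_i$ from the customers present in the first queue other than $i$. Form $\mathcal L_i'$ from those present in the second queue other than $\pi(i)$. Append the same independent Poisson stream of rate $\lambda$ to both lists.

The customer $\pi(i)$ either equals $i$ or is absent from the first queue. Hence $\mathcal L_i$ is a sublist of $\mathcal L'_i$, with service times that are no larger. A customer in $\mathcal L_i'\setminus\mathcal L_i$ is either extra or has started service by time $0$ in the first queue. In the latter case it precedes everyone who waits in $\mathcal L_i$. The Claim therefore applies for each $i$. Summing over $i$, the total count for the first queue is at most the total count for the second.

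In each queue, the removal rule uses only that queue's observed history and its subsequent evolution. By hypothesis, its waiting customers have i.i.d. service times given that history. The expected total counts are thus $\mathbb E[\Phi(\xi)]$ and $\mathbb E[\Phi(\xi')]$. ∎
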